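# PROXIMAL SPLITTING WITHOUT AVERAGING: A COUNTEREXAMPLE AND THE EXACT CONDITION ON NONINCREASING SQUARE-SUMMABLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel and incremental proximal algorithms for minimizing a sum of lower semicontinuous convex functions under fixed point constraints in an infinite-dimensional Hilbert space. We assume that Lagrange multipliers exist and that the constraint mappings are firmly nonexpansive and satisfy a linear error bound, as projections do. For nonincreasing step sizes $\gamma_n$ that are square summable but not summable, the iterates converge weakly on every such problem if and only if $\liminf n\gamma_n>0$. In particular, averaging cannot be removed from Passty's ergodic theorem, even for two subdifferentials whose sum is maximal monotone: steps of order $1/(n\log n)$ can fail. If the functions have closed domains, every square-summable, nonsummable step sequence gives weak convergence. The same methods yield the exact growth condition on a nondecreasing penalty parameter in the weak convergence theorem of Attouch and Czarnecki.

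**Keywords.** Fixed point; Incremental algorithm; Parallel algorithm; Proximal point algorithm; Weak convergence.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K05, 90C25.

## 1. INTRODUCTION

This paper concerns the minimization of a finite sum of convex functions on a real Hilbert space, possibly under fixed point constraints, by algorithms that use the proximity operator of each summand separately with a step size $\gamma_n$. For a single function having a minimizer, Brézis and Lions [8] showed that $\sum\gamma_n=\infty$ suffices for weak convergence. For several summands, the classical result is ergodic. Extending a theorem of Lions [13], Passty [15] proved the following. If $A$, $B$, and $A+B$ are maximal monotone, $A+B$ has a zero, and

$$\sum_{n=0}^\infty\gamma_n=\infty,\qquad \sum_{n=0}^\infty\gamma_n^2<\infty,\tag{1.1}$$

then the $\gamma_n$-weighted averages of the sequence

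$$x_{n+1}=(\mathrm{Id}+\gamma_nB)^{-1}(\mathrm{Id}+\gamma_nA)^{-1}(x_n)\tag{1.2}$$

converge weakly to a zero of $A+B$.

In view of [8], one may expect averaging to be superfluous for subdifferentials. Convergence of the iterates themselves is known in finite dimensions [5] and under a growth condition on the summands [16]. For related penalty methods, it is known under compactness or growth conditions on the parameters [1, 2]. Incremental algorithms for fixed point constraints were given in [11]. Sakurai, Jimba, and Iiduka [17] introduced a parallel Krasnosel'skiĭ-Mann type algorithm and obtained, under a boundedness assumption, a subsequence that converges weakly to a solution. To our knowledge, it has not been decided whether (1.1) alone makes the iterates converge for subdifferentials, even in Passty's setting.

We show that it does not, and we identify the missing condition. Assuming (1.1), the existence of multipliers, and a linear error bound for each constraint mapping, we prove that the algorithm of [17] and an incremental counterpart converge weakly whenever $(\gamma_n)$ is nonincreasing and

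$$\liminf_{n\to\infty}n\gamma_n>0\tag{1.3}$$

(Theorem 3.1). The summands may be arbitrary proper lower semicontinuous convex functions, and no boundedness is assumed. If their domains are closed, neither monotonicity nor (1.3) is needed. Conversely, for *every* nonincreasing sequence violating (1.3), we construct an infinite-dimensional problem on which weak convergence fails (Theorem 3.2). The operators in this example satisfy all of Passty's hypotheses. Finally, we show that the condition $\dot\beta\le k\beta$ in [1, Theorem 3.1] cannot be omitted, and that for nondecreasing $\beta$ its exact replacement is $\beta(t)=O(\int_0^t\beta)$ (Theorem 3.3).

Several ingredients have earlier sources. Comparing an iterate with a previous one is a standard device in last-iterate analysis [18], and our selection of indices resembles that in [6]. The argument for even functions adapts one of Bruck [9]. Turning a vector through small angles with little loss of norm is the idea behind the examples of Baillon [3] and Hundal [10]. Their trajectories converge weakly. Our construction uses penalties that act in prescribed ranges of iterations, which lets the trajectory return to the same direction infinitely often.

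## 2. MATHEMATICAL PRELIMINARIES

**2.1. Notation and definitions.** Throughout, $H$ is a real Hilbert space, $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions on $H$, and $t^+:=\max\{t,0\}$. For a nonempty closed convex set $C$, we write $P_C$, $N_C$, $\iota_C$, and $d(\cdot,C)$ for its projection, normal cone, indicator function, and distance function. The closed affine hull of $S$ is $\overline{\operatorname{aff}}\,S$.

The following facts can be found in [4]. For $f\in\Gamma_0(H)$ and $\gamma>0$,

$$y=\operatorname{Prox}_{\gamma f}(x)\iff x-y\in\gamma\partial f(y),\tag{2.1}$$

and $\operatorname{Prox}_{\gamma f}$ is nonexpansive. If $T$ is firmly nonexpansive, then

$$\langle y-T(y),c-T(y)\rangle\le0\qquad(y\in H,\ c\in\operatorname{Fix}(T)).\tag{2.2}$$

A monotone operator $A$ is maximal if and only if $\mathrm{Id}+A$ is onto (Minty's theorem). If $f,g\in\Gamma_0(H)$ and $g$ is finite and continuous, then $\partial(f+g)=\partial f+\partial g$.

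We use Opial's argument [14] in the following form: if $\lim\|x_n-x\|$ exists for every $x\in S$, then at most one weak sequential cluster point of $(x_n)$ lies in $S$. The same holds for trajectories in continuous time.

**2.2. Main problem.**

**Problem 2.1.** Let $\mathscr I:=\{1,\dots,I\}$, and assume the following.

- **(A1)** Each $T_i\colon H\to H$ is firmly nonexpansive with $C_i:=\operatorname{Fix}(T_i)\neq\emptyset$, and there is $\kappa>0$ such that $d(x,C_i)\le\kappa\|x-T_i(x)\|$ for all $x\in H$ and $i\in\mathscr I$.
- **(A2)** Each $f_i$ belongs to $\Gamma_0(H)$.
- **(A3)** There are $\bar x\in\bigcap_iC_i$, $a_i\in\partial f_i(\bar x)$, and $b_i\in N_{C_i}(\bar x)$ with $\sum_i(a_i+b_i)=0$.

The task is to

$$\text{minimize } f(x):=\sum_{i\in\mathscr I}f_i(x)\quad\text{subject to } x\in X:=\bigcap_{i\in\mathscr I}C_i.$$

The point $\bar x$ is a solution. We denote the solution set by $X^\star$, and put $f^\star:=f(\bar x)$ and $\mathcal D:=X\cap\operatorname{dom}f$. Projections and the identity satisfy (A1). In comparison with [17], the functions may take the value $+\infty$, while the error bound and (A3) are additional hypotheses.

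## 3. PARALLEL AND INCREMENTAL ALGORITHMS

**3.1. Convergence of the whole sequence.** Both algorithms start from $x_0\in H$ and use sequences $(\alpha_n)\subset[0,1)$ and $(\gamma_n)\subset(0,\infty)$.

> **Algorithm 1** (parallel algorithm [17]). For $n=0,1,\dots$, compute
> $$y_{n,i}:=\operatorname{Prox}_{\gamma_nf_i}(x_n),\qquad z_{n,i}:=T_i(y_{n,i})\qquad(i\in\mathscr I),$$
> $$x_{n+1}:=\alpha_nx_n+\frac{1-\alpha_n}{I}\sum_{i\in\mathscr I}z_{n,i}.$$

> **Algorithm 2** (incremental algorithm). For $n=0,1,\dots$, set $z_{n,0}:=x_n$ and compute
> $$y_{n,i}:=\operatorname{Prox}_{\gamma_nf_i}(z_{n,i-1}),\qquad z_{n,i}:=T_i(y_{n,i})\qquad(i=1,\dots,I),$$
> $$x_{n+1}:=\alpha_nx_n+(1-\alpha_n)z_{n,I}.$$

When $T_i=\mathrm{Id}$ and $\alpha_n=0$, these are the barycentric proximal method [12] and Passty's method, respectively.

**Assumption 3.1.** The parameters satisfy

- **(C1)** $\sup_n\alpha_n<1$;
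- **(C2)** $\sum_n\gamma_n=\infty$;
- **(C3)** either $\sum_n\gamma_n^2<\infty$, or all the multipliers $a_i,b_i$ in (A3) are zero.

**Theorem 3.1.** *Let $(x_n)$ be generated by Algorithm 1 or 2 for Problem 2.1 under Assumption 3.1. Then $(x_n)$ is bounded, and there is $x^\star\in X^\star$ with the following properties.*

*(i) For every $x\in\mathcal D$, we have $\langle x_n-x^\star,x-x^\star\rangle\to0$. Moreover, $x_n\rightharpoonup x^\star$ if*

$$X\cap\bigcap_{i\in\mathscr I}\overline{\operatorname{dom}f_i}\subset\overline{\operatorname{aff}}\,\mathcal D.\tag{3.1}$$

*This inclusion holds if each $\operatorname{dom}f_i$ is closed or if $\mathcal D$ is dense in $X$.*

*(ii) If $(\gamma_n)$ is nonincreasing and $\liminf n\gamma_n>0$, then $x_n\rightharpoonup x^\star$.*

*(iii) If $(\gamma_n)$ is nonincreasing, each $f_i$ is even, and $C_i=-C_i$ for each $i$, then $x_n\to x^\star$ strongly.*

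Part (i) covers the continuous objective functions considered in [17]. Part (iii) shows that a counterexample with nonincreasing steps cannot be built from quadratic forms and linear subspaces.

*3.1.1. Proof of Theorem 3.1.* In case (iii), we take $\bar x=0$ and $a_i=b_i=0$ from the outset.

Put $x_{n,i}:=x_n$ and $\lambda_n:=(1-\alpha_n)/I$ for Algorithm 1, and $x_{n,i}:=z_{n,i-1}$ and $\lambda_n:=1-\alpha_n$ for Algorithm 2. Thus $\lambda_n\le1$ and $\inf\lambda_n>0$. Define

$$d_{n,i}:=x_{n,i}-y_{n,i},\qquad r_{n,i}:=y_{n,i}-z_{n,i},\qquad c_{n,i}:=P_{C_i}(y_{n,i}),$$

$$D_n:=\Big(\sum_i\big(\|d_{n,i}\|^2+\|r_{n,i}\|^2\big)\Big)^{1/2},\qquad V_n:=\sum_if_i(y_{n,i})-f^\star.$$

With $K:=\sqrt{2I}+\kappa$, the Cauchy-Schwarz inequality and (A1) give

$$\max\{\|y_{n,i}-x_n\|,\ \|c_{n,i}-x_n\|,\ \|x_{n+1}-x_n\|\}\le KD_n.\tag{3.2}$$

Let $L:=K\sum_i(\|a_i\|+\|b_i\|)$. By (A3),

$$\begin{aligned}V_n&\ge\sum_i\big(\langle a_i,y_{n,i}-\bar x\rangle+\langle b_i,c_{n,i}-\bar x\rangle\big)\\&=\sum_i\big(\langle a_i,y_{n,i}-x_n\rangle+\langle b_i,c_{n,i}-x_n\rangle\big)\ge-LD_n.\end{aligned}$$

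Hence $G_n:=V_n+LD_n\ge0$. Condition (C3) ensures that $\sum_nL^2\gamma_n^2<\infty$.

The first lemma allows a comparison point that is only close to each domain and each constraint set.

**Lemma 3.1.** *Let $x\in H$, and suppose that $y_i\in\operatorname{dom}f_i$ and $c_i\in C_i$ $(i\in\mathscr I)$ all lie within distance $\delta$ of $x$. Then, for every $n$,*

$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2+\lambda_n\Big\{-D_n^2+2K\delta D_n+2\gamma_n\Big(\sum_if_i(y_i)-f^\star-V_n\Big)\Big\}.$$

*Proof.* Put $Q_i:=\|z_{n,i}-x\|^2-\|x_{n,i}-x\|^2$. Convexity of $\|\cdot\|^2$, together with telescoping in the case of Algorithm 2, gives

$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2+\lambda_n\sum_iQ_i.$$

Expanding the squares,

$$Q_i=-\|d_{n,i}\|^2-\|r_{n,i}\|^2+2\langle d_{n,i},x-y_{n,i}\rangle+2\langle r_{n,i},x-z_{n,i}\rangle.$$

By (2.1) and (2.2),

$$\langle d_{n,i},x-y_{n,i}\rangle\le\gamma_n\big(f_i(y_i)-f_i(y_{n,i})\big)+\delta\|d_{n,i}\|,\qquad\langle r_{n,i},x-z_{n,i}\rangle\le\delta\|r_{n,i}\|.$$

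Sum over $i$ and use $\sum_i(\|d_{n,i}\|+\|r_{n,i}\|)\le KD_n$. ∎

**Lemma 3.2.** *We have $\sum_n(D_n^2+\gamma_nG_n)<\infty$, and $\lim\|x_n-x\|$ exists for every $x\in X^\star$. There is $x^\star\in X^\star$ such that $x_{m_k}\rightharpoonup x^\star$ whenever $m_k\to\infty$ and $G_{m_k}\to0$.*

*Proof.* For $x\in\mathcal D$, apply Lemma 3.1 with $\delta=0$. Since $2L\gamma_nD_n\le D_n^2/2+2L^2\gamma_n^2$,

$$\|x_{n+1}-x\|^2\le\|x_n-x\|^2-\lambda_n\Big(\frac{D_n^2}2+2\gamma_nG_n\Big)+2\gamma_n(f(x)-f^\star)+2L^2\gamma_n^2.\tag{3.3}$$

Taking $x\in X^\star$ proves the first two assertions. In particular, $(x_n)$ is bounded, $D_n\to0$, and $\liminf G_n=0$ by (C2).

Suppose that $G_n\to0$ and $x_n\rightharpoonup p$ along a subsequence. By (3.2), $y_{n,i}$ and $c_{n,i}$ have the same weak limit along it. Thus $p\in X$, and weak lower semicontinuity gives $f(p)\le f^\star$. So $p\in X^\star$. By Opial's argument there is only one such cluster point, which we call $x^\star$. ∎

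The next estimate is the main step toward (ii). Put

$$\xi_m:=(K^2D_m+L\gamma_m)^2+2\gamma_mG_m.$$

By Lemma 3.2, $\sum_m\xi_m<\infty$.

**Lemma 3.3.** *If $(\gamma_n)$ is nonincreasing, then $\|x_N-x_m\|^2\le(N-m)\xi_m$ for all $N\ge m$.*

*Proof.* Apply Lemma 3.1 with $x=x_m$, $y_i=y_{m,i}$, $c_i=c_{m,i}$, and $\delta=KD_m$. Since $V_m\le G_m$ and $-V_n\le LD_n$, the expression in braces is at most

$$-D_n^2+2D_n(K^2D_m+L\gamma_n)+2\gamma_nG_m\le(K^2D_m+L\gamma_n)^2+2\gamma_nG_m.\tag{3.4}$$

For $n\ge m$, this is at most $\xi_m$. Sum over $n=m,\dots,N-1$. ∎

*Proof of (i).* Choose positive numbers $\theta_n\to0$ with $\sum\gamma_nG_n/\theta_n<\infty$, and let $\mathcal N:=\{n:G_n\le\theta_n\}$. Then $\sum_{n\notin\mathcal N}\gamma_n<\infty$, so $\mathcal N$ is infinite. For large $n$, let $n^-<n\le n^+$ be consecutive elements of $\mathcal N$. For fixed $x\in\mathcal D$, inequality (3.3) gives

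$$\|x_{n^+}-x\|^2-o(1)\le\|x_n-x\|^2\le\|x_{n^-+1}-x\|^2+o(1).$$

By Lemma 3.2 and (3.2), both $x_{n^+}$ and $x_{n^-+1}$ converge weakly to $x^\star$. The two outer expressions therefore tend to $\lim_k\|x_k-x^\star\|^2+\|x-x^\star\|^2$. Expanding the middle expression about $x^\star$ shows that $\langle x_n-x^\star,x-x^\star\rangle\to0$.

Let $p$ be any weak sequential cluster point of $(x_n)$. By (3.2), it belongs to the left-hand side of (3.1). We have just shown that $p-x^\star$ is orthogonal to $\mathcal D-x^\star$. Under (3.1), this forces $p=x^\star$.

*Proof of (ii).* Let $m=m(N)$ minimize $\xi_m$ over the integers in $[N/2,N]$. Then

$$N\xi_m\le2\sum_{k\ge N/2}\xi_k\to0.$$

Lemma 3.3 gives $\|x_N-x_m\|\to0$. Also $G_m\le N\xi_m/(2m\gamma_m)\to0$, so $x_m\rightharpoonup x^\star$ by Lemma 3.2. Hence $x_N\rightharpoonup x^\star$.

*Proof of (iii).* Here $L=0$. By symmetry, (3.4) also applies with $x=-x_m$, $y_i=-y_{m,i}$, and $c_i=-c_{m,i}$. For $n\le m$, its right-hand side is at most $\gamma_n\xi_m/\gamma_m$. Put $t_m:=\sum_{n\le m}\gamma_n$. Summing from $n=l$ to $m-1$ gives

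$$4\|x_m\|^2\le\|x_l+x_m\|^2+t_m\xi_m/\gamma_m,$$

or equivalently,

$$\|x_l-x_m\|^2\le2\|x_l\|^2-2\|x_m\|^2+t_m\xi_m/\gamma_m.$$

The Abel-Dini theorem gives $\sum\gamma_m/t_m=\infty$, so $t_m\xi_m/\gamma_m\to0$ along a subsequence. Along it, $G_m\to0$ and hence $x_m\rightharpoonup x^\star$. Therefore

$$\|x_l-x^\star\|^2\le2\|x_l\|^2-2\lim_m\|x_m\|^2,$$

and the right-hand side tends to zero as $l\to\infty$. ∎

**3.2. Necessity of the step size condition.** The following theorem shows that (1.3) cannot be weakened.

**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $I\ge1$, and assume (C1). Suppose that $(\gamma_n)$ is nonincreasing and $\liminf n\gamma_n=0$. Then there are $h\in\Gamma_0(H)$, a closed linear subspace $C$, a unit vector $u$, and a ball $U$ of positive radius such that:*

*(i) $h\ge0=h(0)$, and $\partial h+N_C$ is maximal monotone;*

*(ii) for $f_1=h$, $T_1=P_C$, and $f_i=0$, $T_i=\mathrm{Id}$ $(i\ge2)$, each of Algorithms 1 and 2, started anywhere in $U$, satisfies*

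$$\liminf_{n\to\infty}\langle x_n,u\rangle\le\frac14,\qquad\limsup_{n\to\infty}\langle x_n,u\rangle\ge\frac12.$$

This instance satisfies (A1)–(A3) with zero multipliers. For $I=1$ and $\alpha_n=0$, the iteration is (1.2) with $A=\partial h$ and $B=N_C$. Thus Passty's theorem fails without averaging for subdifferentials when, for example, $\gamma_n=1/((n+2)\log(n+2))$. By Theorem 3.1(i), the objective is then infinite at every weak cluster point other than $x^\star$.

Theorems 3.1 and 3.2 together give the characterization.

**Corollary 3.1.** *Let $H$ be infinite-dimensional, fix $I\ge1$ and either algorithm, and assume (C1). Let $(\gamma_n)$ be nonincreasing and satisfy (1.1). The iterates converge weakly to a solution for every instance of Problem 2.1 and every initial point if and only if $\liminf n\gamma_n>0$.*

*3.2.1. Proof of Theorem 3.2.* It suffices to work in one separable infinite-dimensional space. Indeed, on an additional orthogonal summand we can let $h$ be constant and $P_C$ be the identity.

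Put $\tau:=(1-\sup_n\alpha_n)/I$ and $\gamma(s):=\gamma_{\lfloor s\rfloor}$. The construction uses only that $\tau\in(0,1]$ and that $\gamma\colon[0,\infty)\to(0,\infty)$ is nonincreasing with $\liminf_{n\to\infty}n\gamma(n)=0$.

The function $h$ will contain a penalty for each edge of a polygonal path. At a point of the path, a penalty with parameters $M$ and $\eta$ causes a displacement of at most $\min\{\gamma_nM,\eta\}$ per iteration. A small $\eta$ keeps it from acting too early. The bound $\gamma_nM$ makes it negligible on later blocks of iterations whose total step size is small.

**The path.** Let $E$ be a Hilbert space with orthonormal basis $u,e_1,e_2,\dots$. For $w\in E$, put $w^j:=\langle w,e_j\rangle$ and $\|w\|_1:=\sum_{j\ge1}|w^j|\in[0,\infty]$. For $j,k\ge1$, let

$$\varepsilon_k:=2^{-k-6},\qquad R_j:=2^{j+4},\qquad\vartheta_j:=\frac{\pi}{2R_j}.$$

Note that $\sum_k\varepsilon_k=1/64$. Put $k_0:=0$, $k_j:=k_{j-1}+2R_j$, and $\mathcal K_j:=\{k_{j-1}+1,\dots,k_j\}$. For $1\le r\le R_j$ and $\phi=r\vartheta_j$, define unit vectors

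$$\begin{aligned}q_k&:=\cos\phi\,e_j+\sin\phi\,u,& v_k&:=\sin\phi\,e_j-\cos\phi\,u&&(k=k_{j-1}+r),\\ q_k&:=\cos\phi\,u+\sin\phi\,e_{j+1},& v_k&:=\sin\phi\,u-\cos\phi\,e_{j+1}&&(k=k_{j-1}+R_j+r).\end{aligned}$$

Let $p_0:=e_1$ and $\rho_0:=1$. For $k\in\mathcal K_j$, let $\rho_k:=\rho_{k-1}\cos\vartheta_j$ and $p_k:=\rho_kq_k$. Then

$$1\ge\rho_k\ge1-\sum_jR_j\vartheta_j^2=1-\frac{\pi^2}{64}>\frac34,$$

and

$$p_{k-1}=p_k+\ell_kv_k,\qquad\langle v_k,p_k\rangle=0,\qquad\ell_k:=\rho_{k-1}\sin\vartheta_j\in(\varepsilon_k,1].$$

Thus the $j$th part of the path $\mathcal P:=\bigcup_k[p_{k-1},p_k]$ turns from the direction $e_j$ to $u$ and then to $e_{j+1}$. The definitions also give

$$\begin{aligned}\langle v_l,p_k\rangle&\le0&&(l\le k,\ \ l,k\in\mathcal K_j),\\ \langle v_l,e_j\rangle&\le0&&(1\le l\le k_{j-1}).\end{aligned}\tag{3.5}$$

Let $\mathcal L:=\mathbb Z\setminus\{0\}$ and $v_{-j}:=(-1)^ju$ for $j\ge1$. Define affine functions on $E$ by

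$$g_k(w):=\langle v_k,w\rangle-\varepsilon_k\quad(k\ge1),\qquad g_{-j}(w):=\langle v_{-j},w\rangle\quad(j\ge1).$$

We call $\mathcal L_j:=\mathcal K_j\cup\{-j\}$ the $j$th *generation* of indices.

**The schedule.** Choose integers $\Lambda_k\ge2$ such that

$$\exp\big(-\tau\varepsilon_k(\Lambda_k-1)/2\big)\le\varepsilon_k.\tag{3.6}$$

Put $\Pi_j:=\prod_{k\in\mathcal K_j}\Lambda_k$ and $N_0:=0$. Suppose that $N_{j-1}$ has been defined, together with numbers $M_l>0$ and $\eta_l\in(0,1]$ for all generations before the $j$th. Since $\liminf n\gamma(n)=0$, there is an integer $n_j>N_{j-1}$ with

$$\Pi_j\,n_j\gamma(n_j)\sum_{l\in\mathcal L_1\cup\dots\cup\mathcal L_{j-1}}\frac{M_l}{\sqrt{\eta_l}}\le\varepsilon_j,\qquad\frac{4k_j(k_j+1)}{\sqrt{n_j}}\le\varepsilon_j.\tag{3.7}$$

Put $N_j:=\Pi_jn_j$. We call $[N_{j-1},n_j)$ the $j$th *rest* and $[n_j,N_j)$ the $j$th *excursion*. Divide this excursion into consecutive *stages* $[s_k,\Lambda_ks_k)$, $k\in\mathcal K_j$, the first starting at $n_j$. All endpoints are integers. Set

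$$\eta_k:=\frac{\varepsilon_k}{s_k},\quad M_k:=\frac{\eta_k}{\gamma(\Lambda_ks_k)}\quad(k\in\mathcal K_j),\qquad\eta_{-j}:=\frac{\varepsilon_j}{N_j},\quad M_{-j}:=1.$$

This completes the recursion. Finally, put

$$\delta_j:=\frac{\varepsilon_{k_j}}2,\qquad m_j:=\frac{\varepsilon_j}{(1+1/\delta_j)(1+\gamma(0)N_j)}.$$

**The function.** Let $H:=E\times\ell^2(\mathcal L)$ and $C:=E\times\{0\}$, and identify $u$ with $(u,0)$. Define

$$\varphi(w):=\sum_{j\ge1}m_j\Big(\frac{|w^j|}{\delta_j}+\|w\|_1-1\Big)^+,$$

$$h(w,\zeta):=\varphi(w)+\sum_{l\in\mathcal L}M_l\Big(g_l(w)-\frac{\zeta_l}{\sqrt{\eta_l}}\Big)^+.\tag{3.8}$$

Every summand is nonnegative, convex, lower semicontinuous, and zero at the origin. Hence $h\in\Gamma_0(H)$ and $h\ge0=h(0)$. The terms with $l>0$ drive the iterates along $\mathcal P$. The other terms are included to obtain the following lemma.

**Lemma 3.4.** *The operator $\partial h+N_C$ is maximal monotone.*

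*Proof.* The restriction of $h$ to $C$ is

$$F(w):=h(w,0)=\varphi(w)+\sum_{k\ge1}M_kg_k(w)^++\iota_{u^\perp}(w).$$

Fix $x\in E$ and put $p:=\operatorname{Prox}_F(x)$. Then $p\in u^\perp$ and $\|p\|_1<\infty$. We show that finitely many terms of the series in (3.8) suffice to determine $p$.

For $k\in\mathcal K_j$, the restriction of $g_k$ to $u^\perp$ has the form $cw^i-\varepsilon_k$, where $|c|\le1$ and $i\in\{j,j+1\}$. In particular, no term of $F$ increases when one coordinate of $p$ is moved toward zero.

We claim that $|p^i|\le\delta_i$ for all large $i$. There is nothing to prove unless $|p^j|>\delta_j$ for some $j$. In that case, the $j$th term of $\varphi$ is positive at $p$. Moving a nonzero coordinate $p^i$ toward zero by a sufficiently small $t>0$ then decreases $F$ by at least $m_jt$, and increases $\frac12\|\cdot-x\|^2$ by at most $|x^i|t$. Hence $p^i\ne0$ implies $|x^i|\ge m_j$. This holds for only finitely many $i$, which proves the claim.

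It follows that $g_k(p)<0$ for all $k$ greater than some $\bar k$. Put

$$\Theta(w):=\varphi(w)+\sum_{k=1}^{\bar k}M_kg_k(w)^++\frac12\|w-x\|^2.$$

If $d$ is a finite linear combination of the $e_i$, only finitely many $g_k$ vary along $p+\mathbb Rd$. So $\Theta$ agrees with $F+\frac12\|\cdot-x\|^2$ on this line near $p$, and convexity gives $\Theta(p)\le\Theta(p+d)$. Since $\sum m_j(1+1/\delta_j)<\infty$, the function $\Theta$ is $\|\cdot\|_1$-continuous on $\{w\in u^\perp:\|w\|_1<\infty\}$. It is infinite elsewhere on $u^\perp$. By density, $p$ minimizes $\Theta$ on $u^\perp$.

Choose an integer $r\ge\|x\|+\sum_{k\le\bar k}M_k$. For $w\in u^\perp$, we have $\Theta(w+tu)+r|t|\ge\Theta(w)$. Thus $p$ minimizes $\Theta+r|\langle u,\cdot\rangle|$ on $E$. Moreover, $r|\langle u,w\rangle|=\sum_{j=1}^{2r}g_{-j}(w)^+$.

Let $S(w,\zeta)$ be the sum of the terms in (3.8) with $-2r\le l\le\bar k$. We have shown that $(p,0)$ minimizes

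$$\varphi(w)+\iota_{\{0\}}(\zeta)+S(w,\zeta)+\tfrac12\|w-x\|^2.$$

Since $S$ is finite and continuous, the sum rule gives

$$(x-p,0)\in\big(\partial\varphi(p)\times\{0\}\big)+\partial S(p,0)+C^\perp.$$

We have $\varphi+S\le h$, with equality at $(p,0)$. Therefore $(x-p,0)\in\partial h(p,0)+C^\perp$. As $N_C(p,0)=C^\perp=\{0\}\times\ell^2(\mathcal L)$, the operator $\mathrm{Id}+\partial h+N_C$ is onto. Minty's theorem completes the proof. ∎

We next exhibit subgradients along the path. A point $y\in\mathcal P$ has norm at most one and at most one nonzero coordinate $y^j$, which is positive. Only the corresponding term of $\varphi$ can be nonzero at $y$. Hence $\partial\varphi(y)$ contains the vector $\nu(y)$ defined to be $m_j(1+1/\delta_j)e_j$ if $\varphi(y)>0$, and $0$ otherwise. For $\gamma>0$, put

$$\mu_l(\gamma,y):=\min\{\gamma M_l,\ \eta_lg_l(y)^+\},$$

$$A_\gamma(y):=\gamma\nu(y)+\sum_l\mu_l(\gamma,y)v_l,\qquad Z_\gamma(y):=\Big(\frac{\mu_l(\gamma,y)}{\sqrt{\eta_l}}\Big)_{l\in\mathcal L}.$$

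These are well-defined elements of $E$ and $\ell^2(\mathcal L)$, because $\mu_l\le\eta_l$ and $\sum\eta_l<\infty$.

**Lemma 3.5.** *For $y\in\mathcal P$ and $\gamma>0$,*

$$\big(A_\gamma(y),-Z_\gamma(y)\big)\in\gamma\,\partial h\big(y,Z_\gamma(y)\big).$$

*Proof.* For every real $t$, we have $\mu_lt\le\gamma M_lt^+$. Equality holds at $t=g_l(y)-\mu_l/\eta_l$: if this number is negative then $\mu_l=0$, and if it is positive then $\mu_l=\gamma M_l$. Thus

$$(w,\zeta)\mapsto\gamma\varphi(y)+\gamma\langle\nu(y),w-y\rangle+\sum_l\mu_l\Big(g_l(w)-\frac{\zeta_l}{\sqrt{\eta_l}}\Big)$$

is a continuous affine minorant of $\gamma h$ that is exact at $(y,Z_\gamma(y))$. Its gradient is the stated vector. ∎

Call a measurable map $y\colon[0,\infty)\to\mathcal P$ an *itinerary* if $y(s)\in[p_{k-1},p_k]$ during stage $k$ and $y(s)=p_{k_{j-1}}$ during the $j$th rest. Define its *principal term* by $B(s):=\eta_kg_k(y(s))^+v_k$ during stage $k$, and $B(s):=0$ during rests.

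**Lemma 3.6.** *Every itinerary satisfies*

$$\int_0^\infty\|A_{\gamma(s)}(y(s))-B(s)\|\,ds\le\frac1{16}.$$

*Proof.* During stage $k$, we have $\gamma(s)M_k\ge\eta_k$, so $B(s)$ is exactly the term $\mu_kv_k$. By (3.5), $\mu_k$ vanishes during the later stages of the same excursion. Also by (3.5), and because $y(s)\perp u$ during rests, all terms of generation $j$ vanish during the rests after time $N_j$. Four contributions to the integral remain.

1. Before stage $k$, the term $\mu_k$ contributes at most $s_k\eta_k=\varepsilon_k$.
2. Before time $N_j$, the term $\mu_{-j}$ contributes at most $N_j\eta_{-j}=\varepsilon_j$.
3. During excursion $j$, the earlier generations together contribute at most $\varepsilon_j$. This follows from $\mu_l\le\gamma(n_j)M_l$ and (3.7).
4. The vector $\nu(y(s))$ can be a nonzero multiple of $e_j$ only when $s<N_j$. These times contribute at most $\gamma(0)N_jm_j(1+1/\delta_j)\le\varepsilon_j$.

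Each of the four families sums to at most $1/64$. ∎

We now prove Theorem 3.2(ii). Let $J_n(w)$ be the first component of $\operatorname{Prox}_{\gamma_nh}(w,0)$. The mapping $J_n$ is nonexpansive, and Lemma 3.5 and (2.1) give

$$J_n\big(y+A_{\gamma_n}(y)\big)=y\qquad(y\in\mathcal P).\tag{3.9}$$

Starting from $x_0=(p_0,0)$, either algorithm generates $x_n=(w_n,0)$, where

$$w_{n+1}=(1-\lambda_n)w_n+\lambda_nJ_n(w_n),\qquad\lambda_n\in[\tau,1].\tag{3.10}$$

Define reference points as follows. During the $j$th rest, put $\bar w_n=\bar y_n:=p_{k_{j-1}}$. During stage $k$, put

$$\sigma_{k,n}:=(\ell_k-\varepsilon_k)\prod_{r=s_k}^{n-1}\Big(1-\frac{\lambda_r\eta_k}{1+\eta_k}\Big),$$

$$\bar w_n:=p_k+(\varepsilon_k+\sigma_{k,n})v_k,\qquad\bar y_n:=p_k+\Big(\varepsilon_k+\frac{\sigma_{k,n}}{1+\eta_k}\Big)v_k.$$

Then $\bar w_{s_k}=p_{k-1}$ and $\bar w_{\Lambda_ks_k}=p_k$. The map $s\mapsto\bar y_{\lfloor s\rfloor}$ is an itinerary with principal term $B(n)=\bar w_n-\bar y_n$. By (3.9) and Lemma 3.6,

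$$\sum_n\|J_n(\bar w_n)-\bar y_n\|\le\sum_n\|B(n)-A_{\gamma_n}(\bar y_n)\|\le\frac1{16}.$$

Furthermore, $\bar w_{n+1}=(1-\lambda_n)\bar w_n+\lambda_n\bar y_n$ except at the last index of a stage. At the last index of stage $k$, the discrepancy is $\varepsilon_k+\sigma_{k,\Lambda_ks_k}$, which is at most $2\varepsilon_k$ by (3.6). Since each step of (3.10) is nonexpansive,

$$\sup_n\|w_n-\bar w_n\|\le\frac1{16}+\frac1{32}<\frac18.$$

The reference sequence visits every $p_k$. For $k=k_{j-1}+R_j$, we have $\langle p_k,u\rangle>3/4$, while $\langle p_{k_j},u\rangle=0$. Consequently, $\limsup\langle w_n,u\rangle\ge5/8$ and $\liminf\langle w_n,u\rangle\le1/8$. Each iteration of either algorithm is nonexpansive on all of $H$, so (ii) holds for the ball $U$ with center $(p_0,0)$ and radius $1/8$. ∎

**Remark 3.1.** Weak convergence also fails for the parallel algorithm without constraints when $I\ge2$. Take all $T_i=\mathrm{Id}$, $f_1=h$, $f_2(w,\zeta)=h(w,-\zeta)$, and $f_i=0$ for $i\ge3$. These functions have the common minimizer $0$. From $x_0=(p_0,0)$, the second components cancel at each iteration, and Algorithm 1 reduces to (3.10) with $\lambda_n=2(1-\alpha_n)/I$.

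**3.3. The continuous penalty method.** Let $\Phi,\Psi\in\Gamma_0(H)$ with $\min\Psi=0$, and put $C:=\operatorname{argmin}\Psi$. Attouch and Czarnecki [1] studied the inclusion

$$\dot x(t)+\partial\Phi(x(t))+\beta(t)\partial\Psi(x(t))\ni0\tag{3.11}$$

as a method for minimizing $\Phi$ over $C$. A *strong solution* is a locally absolutely continuous map on $[0,\infty)$ that satisfies (3.11) almost everywhere.

**Assumption 3.2.** There are $\bar x\in C$ and $q\in N_C(\bar x)$ such that $-q\in\partial\Phi(\bar x)$ and the nonnegative function

$$\omega(t):=\beta(t)\Psi^*\big(2q/\beta(t)\big)-2\langle q,\bar x\rangle$$

is integrable on $[0,\infty)$. Here $\Psi^*$ is the Fenchel conjugate of $\Psi$.

The integrability requirement is hypothesis $(\mathcal H_1)$ of [1] for the single normal vector $2q$. The weak convergence result [1, Theorem 3.1] also requires $0\le\dot\beta\le k\beta$ for large $t$. This growth bound was removed under compactness assumptions in [1, Section 5].

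**Theorem 3.3.** *Let $\beta\colon[0,\infty)\to(0,\infty)$ be nondecreasing and of class $C^1$, and put $b(t):=\int_0^t\beta$.*

*(i) If $\limsup_{t\to\infty}\beta(t)/b(t)<\infty$ and Assumption 3.2 holds, then every strong solution of (3.11) converges weakly to a minimizer of $\Phi$ over $C$.*

*(ii) If $\limsup_{t\to\infty}\beta(t)/b(t)=\infty$ and $H$ is infinite-dimensional, then there are $\Phi,\Psi$ satisfying Assumption 3.2 with $q=0$, and a strong solution with no weak limit. Here $C$ is a closed linear subspace, $\Psi=\frac12d(\cdot,C)^2$, and $\partial\Phi+N_C$ is maximal monotone.*

For this $\Psi$, the full hypothesis $(\mathcal H_1)$ holds whenever $\int_0^\infty dt/\beta(t)<\infty$ [1, Section 1.3]. Thus $\beta(t)=e^{t^2}$ shows that the growth bound cannot be deleted from [1, Theorem 3.1].

*3.3.1. Proof of Theorem 3.3.* (i) Normalize $\Phi(\bar x)=0$, so that the optimal value is zero. For $y\in\operatorname{dom}\Phi\cap\operatorname{dom}\Psi$ and almost every $t$,

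$$\frac12\frac d{dt}\|x(t)-y\|^2\le\Phi(y)-\Phi(x(t))+\beta(t)\big(\Psi(y)-\Psi(x(t))\big).\tag{3.12}$$

The Fenchel-Young inequality gives

$$\Phi(x(t))\ge-\langle q,x(t)-\bar x\rangle\ge-\tfrac12\beta(t)\Psi(x(t))-\tfrac12\omega(t).$$

Hence $W:=\Phi(x)+\frac12\beta\Psi(x)+\frac12\omega$ is nonnegative. If $y$ minimizes $\Phi$ over $C$, then (3.12) becomes

$$\frac12\frac d{dt}\|x-y\|^2+W+\frac12\beta\Psi(x)\le\frac12\omega.$$

It follows that $\lim\|x(t)-y\|$ exists and that $\xi:=|\Phi(x)|+\beta\Psi(x)$ is integrable.

Given $T>0$, define $T'$ by $b(T')=b(T)/2$, and put $\epsilon_T:=\int_{T'}^\infty\xi$. Then $\epsilon_T\to0$ as $T\to\infty$. There is $m\in[T',T]$ with

$$\xi(m)\le2\epsilon_T\beta(m)/b(T).$$

For $t\ge m$, monotonicity of $\beta$ gives $\Phi(x(m))+\beta(t)\Psi(x(m))\le\xi(m)\beta(t)/\beta(m)$. Integrating (3.12) over $[m,T]$ with $y=x(m)$, we obtain

$$\tfrac12\|x(T)-x(m)\|^2\le3\epsilon_T\to0.$$

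Also $\xi(m)\le2\epsilon_T\beta(T)/b(T)\to0$. By weak lower semicontinuity, every weak sequential cluster point of $x(T)$ as $T\to\infty$ minimizes $\Phi$ over $C$. Opial's argument proves (i).

(ii) Introduce the time $s=b(t)$ and put $\gamma(s):=1/\beta(b^{-1}(s))$. This function is nonincreasing and of class $C^1$, and $\liminf s\gamma(s)=0$. By monotonicity, the lower limit along the integers is also zero. Carry out the construction of Subsection 3.2.1 with this $\gamma$ and $\tau=1$. Take $\Phi:=h$ and $\Psi(w,\zeta):=\frac12\|\zeta\|^2$. Assumption 3.2 holds with $\bar x=q=0$, and Lemma 3.4 gives maximality.

Consider the itinerary defined during stage $k$ by

$$y(s):=p_k+\big(\varepsilon_k+(\ell_k-\varepsilon_k)e^{-\eta_k(s-s_k)}\big)v_k.$$

It satisfies $y'=-B$ inside every stage and rest. By (3.6), its jumps have total size at most $2\sum\varepsilon_k=1/32$.

We claim that $\zeta(s):=Z_{\gamma(s)}(y(s))$ has total variation at most $1/32$, including its jumps. On the closure of any stage or rest, each coordinate $\zeta_l$ is the minimum of a nonincreasing function and a monotone function, both nonnegative. Its variation there is therefore at most twice its supremum. There are three cases.

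1. Up to time $N_j$, there are at most $2k_j$ such intervals. Generation $j$ has at most $k_j+1$ indices, and they satisfy $\zeta_l\le\sqrt{\eta_l}\le n_j^{-1/2}$. By (3.7), their total variation on $[0,N_j]$ is at most $\varepsilon_j$.
2. During excursion $j$, an index of an earlier generation satisfies $\zeta_l\le\gamma(n_j)M_l/\sqrt{\eta_l}$. Since $2|\mathcal K_j|\le\Pi_j$, inequality (3.7) bounds the total variation of all these coordinates on that excursion by $\varepsilon_j$.
3. During the $j$th rest, the coordinates of earlier generations vanish.

Summing over $j$ proves the claim. Each coordinate is absolutely continuous on each stage and rest, and the variations are summable. Hence $\zeta$ is also absolutely continuous on those intervals.

Put $\bar\chi:=(y,\zeta)$. Since $\nabla\Psi(y,\zeta)=(0,\zeta)$, Lemma 3.5 shows that, almost everywhere,

$$\bar\chi'(s)+\gamma(s)\partial h(\bar\chi(s))+\nabla\Psi(\bar\chi(s))\ni\big(A_{\gamma(s)}(y(s))-B(s),\ \zeta'(s)\big).$$

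On bounded time intervals, (3.11) is a Lipschitz perturbation of a subdifferential flow. It therefore has a strong solution with $x(0)=\bar\chi(0)\in\operatorname{dom}h$ [7, Theorem 3.6 and Proposition 3.12]. The function $\chi(s):=x(b^{-1}(s))$ satisfies the displayed inclusion with right-hand side zero. By monotonicity, $\|\chi-\bar\chi\|$ is bounded by the integral of the norm of the displayed right-hand side plus the sizes of the jumps of $\bar\chi$. Thus Lemma 3.6 gives

$$\sup_s\|\chi(s)-\bar\chi(s)\|\le\frac1{16}+\frac1{32}+\frac1{32}=\frac18.$$

Since $y$ visits every $p_k$, we conclude that $\limsup\langle x(t),u\rangle\ge5/8$ and $\liminf\langle x(t),u\rangle\le1/8$. ∎

## 4. CONCLUSION

The classical step size conditions (1.1) do not guarantee weak convergence of proximal splitting, even for two subdifferentials with a common zero and a maximal monotone sum. For Problem 2.1 in infinite dimensions, and for nonincreasing steps satisfying (1.1), the exact additional requirement is $\liminf n\gamma_n>0$. It is the same for the parallel and incremental algorithms and for every number of summands, and it is unnecessary when the domains are closed. Its counterpart for the continuous penalty method, with nondecreasing $\beta$ and under Assumption 3.2, is $\beta(t)=O(\int_0^t\beta)$. We have not characterized nonmonotone step sizes when (3.1) fails, and Theorem 3.1 does not cover problems that lack the multipliers or error bounds of Problem 2.1.
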